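\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Convergence Conditions and Optimal Rates for an Ordered-Subsets Algorithm with Subiteration-Dependent Preconditioners in PET}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly which step-sizes and preconditioning factors make block sequential regularized expectation maximization with subiteration-dependent preconditioners (SDP-BSREM) converge in positron emission tomography (PET). Guo \emph{et al.} proved convergence for square-summable relaxation and for factors that approach a common positive limit at a sufficient speed. We show that two conditions, imposed on each pixel separately, are necessary and sufficient: the step-sizes of the pixel have an infinite sum, and they are asymptotically shared equally among the subsets. The factors need not converge or be bounded, and the step-sizes of different pixels may be unrelated. Sufficiency holds for all continuously differentiable convex subset objectives, without uniqueness of the minimizer. Necessity already holds for the relative difference prior. For a positive definite Hessian we also bound the error under every convergent schedule. The best order that holds for all such problems after $n$ subiterations is $n^{-1/2}$. No schedule allowed by the earlier theorem attains it, and the relaxation used there has worst-case order $1/\ln n$.
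\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{enalized} likelihood reconstruction in positron emission tomography (PET) leads to large convex problems whose full gradient is costly. Ordered-subsets methods use one part of the data per update \cite{HL}, and a decreasing relaxation suppresses the resulting limit cycle \cite{BD}. Block sequential regularized expectation maximization (BSREM) \cite{DY,AF}, combined with the relative difference prior (RDP) \cite{Nuyts}, is a method of this kind in clinical use.

Guo \emph{et al.} \cite{Guo} accelerated BSREM with subiteration-dependent preconditioners (SDPs). In subiteration $i$ of iteration $k$ they multiply the relaxation $\lambda_k$ by a positive vector $\alpha^{k,i}$, with one entry per pixel. Their main result \cite[Theorem 7]{Guo} concerns a twice differentiable convex objective with a unique minimizer and Lipschitz subset gradients. It asserts convergence if, for some positive vector $\alpha$ and every $i$,
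\begin{equation}\label{old}
\sum_k\lambda_k=\infty,\qquad \sum_k\lambda_k^2<\infty,\qquad
\alpha^{k,i}\to\alpha,\qquad \sum_k\lambda_k(\alpha-\alpha^{k,i})\ \text{converges}.
\end{equation}
For their image-dependent preconditioners, \eqref{old} is verified after freezing the image-dependent part. No rate is given.

Other results also keep the geometry essentially fixed. Scalar subset-dependent relaxation was proposed in \cite{TK} and analyzed in \cite{HD}. That theory, summarized in \cite[Sec.~III-C]{SAEM}, assumes strict convexity, square-summable relaxation and absolutely summable differences between subsets. Square summability is known to be unnecessary for unscaled incremental methods \cite{NB}. Recent analyses treat shuffled mirror descent with a fixed kernel \cite{QMZ} and full-gradient PET algorithms with a fixed preconditioner \cite{Lin}. The prior-aware preconditioners of \cite{EKS} are updated only in the first few epochs.

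The closest general results belong to stochastic approximation. With one scalar step-size, the Kushner--Clark noise condition \cite{KC} is necessary and sufficient for convergence under suitable assumptions \cite{WCK}, and variants of it characterize rates \cite{CWK}. With coordinate-dependent step-sizes, the standard theorems require comparable update frequencies or a fixed hierarchy of time scales \cite{Borkar,PL,YWS}, or else an order-preserving or maximum-norm contractive map \cite{Tsi}. Coordinate relaxation in arbitrary order is classical for strongly convex functions \cite{Sch}, but there each step decreases the objective. In SDP-BSREM, the subset errors of a fast pixel can exceed the progress of a slow pixel by an unbounded factor, and the preconditioner vanishes on the boundary.

In this study we replace \eqref{old} by a necessary and sufficient condition (Theorem~\ref{main}). It is of Kushner--Clark type, but it is measured in the accumulated step-size of each pixel separately, so it never compares two pixels. This is made possible by a Lyapunov function built from all partial minima of the objective, and by an induction on the number of moving pixels. The preconditioners of \cite{Guo} then converge without being frozen (Theorem~\ref{specific}). The quantity in the criterion also controls the error from above and below, which gives the optimal order of convergence (Theorems~\ref{rate} and~\ref{sharp}).

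Section II describes the model, the algorithm and the two quantities used in the criterion. Section III proves convergence, first under an accuracy assumption and then without it, and establishes the converse. Section IV treats rates and Section V concludes. The longer proofs are in two appendices.

\section{Methodology}

Throughout, $\|\cdot\|$ is the maximum norm, $\partial_j$ is the derivative in pixel $j$, and $\one$ is the vector of ones. An \emph{interval} $[m,m')$ is the finite set of integers $\{m,\dots,m'-1\}$. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Regularized PET Image Reconstruction Model}

Let the image have $q$ pixels, and split the data into $M\ge2$ subsets. Subset $i$ has a nonnegative system matrix $A_i$, nonnegative data $g_i$ and a positive background $\gamma_i$. One minimizes $\Phi=\sum_{i=1}^M\Phi_i$ over a box $\cB=[0,U]^q$, where
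\begin{align}
\Phi_i(f)&=\langle A_if,\one\rangle-\langle\ln(A_if+\gamma_i),g_i\rangle+\frac{\beta}{M}R(f),\label{pet}\\
R(f)&=\sum_{j=1}^q\sum_{l\in N_j}\frac{(f_j-f_l)^2}{f_j+f_l+\gamma_R|f_j-f_l|+\epsilon_R}.\nonumber
\end{align}
Here $\beta,\gamma_R\ge0$, $\epsilon_R>0$, and $N_j$ is the neighborhood of pixel $j$. By the formulas in \cite[App.~A]{Guo}, the RDP $R$ is convex and $C^2$ on $\bR^q_+$, and $\nabla R$ vanishes at constant images. Moreover, $\nabla^2\Phi$ is positive definite if $\beta>0$, $\sum_iA_i^\top g_i\ne0$ and the neighborhood graph is connected.

We allow general functions $\Phi_i$, and use the following hypotheses.
\begin{itemize}
\item[(H1)] Each $\Phi_i$ is continuously differentiable on $\cB$, and $\Phi$ is convex on $\cB$.
\item[(H2)] If $x,y\in\cB$ and $\nabla\Phi(x)=\nabla\Phi(y)$, then $\nabla\Phi_i(x)=\nabla\Phi_i(y)$ for all $i$.
\end{itemize}
We show after Lemma~\ref{flat} that (H2) is automatic when $\Phi$ is strictly convex or every $\Phi_i$ is convex. Thus model \eqref{pet} always satisfies both hypotheses. The set of minimizers of $\Phi$ on $\cB$ is denoted by $X^*$.

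\subsection{SDP-BSREM Algorithm}

Given constants $p_j>0$, put
\[
s_j(u)=\min\{u,U-u\}/p_j,\qquad S(x)=\diag\big(s_1(x_1),\dots,s_q(x_q)\big).
\]
In model \eqref{pet}, $p_j=\frac1M\sum_i(A_i^\top\one)_j$ whenever this number is positive. Fix $t\in(0,U)$. The map $P_t$ replaces entries $\le0$ by $t$ and entries $\ge U$ by $U-t$, and leaves the others unchanged. Starting from $x^0\in\cB$, the algorithm is
\begin{equation}\label{alg}
x^{n+1}=P_t\big(x^n-\diag(w^n)S(x^n)\nabla\Phi_{i_n}(x^n)\big).
\end{equation}
Note that $x^n\in(0,U)^q$ for $n\ge1$. We call the sequence of labels $i_n\in\{1,\dots,M\}$ and step-size vectors $w^n\in\bR_+^q$ a \emph{schedule}. The algorithm of \cite{Guo} is the \emph{cyclic} case
\[
n=kM+i-1,\qquad i_n=i,\qquad w^n=\lambda_k\alpha^{k,i}>0 .
\]
The sequence $x^n$ thus contains all subiterates.

\subsection{Pixel Clocks and Subset Imbalance}

The \emph{clock} of pixel $j$ advances on an interval $I$ by $W_j(I)=\sum_{n\in I}w^n_j$. Let $\chi_i^n=1-1/M$ if $i_n=i$, and $\chi_i^n=-1/M$ otherwise. The \emph{imbalance} after time $N$ is
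\begin{equation}\label{imb}
b_N=\max_{i,j}\ \sup_{I\subset[N,\infty)}\frac{\big|\sum_{n\in I}w_j^n\chi_i^n\big|}{1+W_j(I)},
\end{equation}
where $I$ runs over intervals. The numerator compares the part of $W_j(I)$ spent on subset $i$ with the equal share $W_j(I)/M$. The sequence $b_N$ is nonincreasing. Taking $I=\{n\}$ and $i=i_n$ gives $w_j^n/2\le b_n(1+w^n_j)$, so
\begin{equation}\label{wb}
\|w^n\|\le4b_n\qquad\text{whenever } b_n\le1/4 .
\end{equation}

For a cyclic schedule let $d_k=\max_{i,j}|\alpha_j^{k,i}/\alpha_j^{k,1}-1|$. A complete iteration $k$ contributes at most $2d_k\lambda_k\alpha_j^{k,1}$ to the numerator of \eqref{imb}, and an interval has at most $2M$ indices outside complete iterations. Hence
\begin{equation}\label{bd}
b_{kM}\le2\sup_{l\ge k}d_l+2M\sup_{n\ge kM}\|w^n\| .
\end{equation}

\section{Convergence of the SDP-BSREM Algorithm}

The criterion consists of two conditions.
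\begin{itemize}
\item[(C1)] $\sum_nw_j^n=\infty$ for every pixel $j$.
\item[(C2)] $b_N\to0$.
\end{itemize}
By \eqref{bd}, the following simpler condition implies (C2).
\begin{itemize}
\item[(C2$'$)] The schedule is cyclic, $w^n\to0$, and $d_k\to0$.
\end{itemize}
Conditions \eqref{old} imply (C1) and (C2$'$).

Our lemmas will be applied both to $\Phi$ and to a rescaled problem. We therefore state them for a compact cube $\cC\subset\bR^q$ with sides of length $\ell>0$ parallel to the axes, and for $C^1$ functions $\Psi_1,\dots,\Psi_M$ on $\cC$ with convex sum $\Psi$. Write
\[
D_\Psi(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle\ge0 .
\]
Lemmas~\ref{flat}, \ref{chain}, \ref{descent} and~\ref{avg} are proved in Appendix~A. The first is a form of Mangasarian's observation that the gradient is constant on a solution set \cite{Man}.

\begin{lemma}\label{flat}
If $x,y\in\cC$ and $D_\Psi(x,y)=0$, then $\nabla\Psi(x)=\nabla\Psi(y)$.
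\end{lemma}

Equality of $\nabla\Phi(x)$ and $\nabla\Phi(y)$ gives $D_\Phi(x,y)+D_\Phi(y,x)=0$, so $D_\Phi(x,y)=0$. If $\Phi$ is strictly convex, then $x=y$. If every $\Phi_i$ is convex, then every $D_{\Phi_i}(x,y)$ vanishes and Lemma~\ref{flat} applies. In both cases (H2) holds.

A finite sequence $z^m,\dots,z^{m'}$ in $\cC$ is a \emph{$\delta$-chain} for $\Psi$ if, for all $n\in[m,m')$ and all $j$,
\[
|\partial_j\Psi(z^{n+1})|\ge\delta\quad\Longrightarrow\quad(z_j^{n+1}-z_j^n)\,\partial_j\Psi(z^{n+1})\le0 .
\]
Coordinates with a small partial derivative may move arbitrarily. The next lemma shows that the effect of these moves cannot accumulate, however long the chain is. For quadratics it is akin to Meshulam's boundedness theorem for products of affine projections \cite{Mes}.

\begin{lemma}\label{chain}
For every $\eta>0$ there is $\delta>0$ such that every $\delta$-chain satisfies $\Psi(z^{m'})\le\Psi(z^m)+\eta$.
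\end{lemma}

Fix a map $\phi:\bR^q\to\cC$ of the form $\phi(\xi)=(\phi_j(\xi_j))_j$, with each $\phi_j$ nondecreasing and Lipschitz. A \emph{path} on $I=[m,m')$ consists of vectors $\xi^m,\dots,\xi^{m'}$, their images $y^n=\phi(\xi^n)$, and labels $i_n$ and weights $w^n\in\bR^q_+$ for $n\in I$. The path is \emph{$\eps$-accurate} if $\|w^n\|\le\eps$ on $I$ and, for every $j$ and every $I'=[l,l')\subset I$,
\begin{equation}\label{acc}
\Big|\xi_j^{l'}-\xi_j^l+\frac1M\sum_{n\in I'}w_j^n\,\partial_j\Psi(y^n)\Big|\le\eps\big(1+W_j(I')\big).
\end{equation}
It is \emph{$\delta$-balanced} if $\|w^n\|\le\delta$ on $I$ and, for all $i$, $j$ and $I'=[l,l')\subset I$,
\begin{equation}\label{bal}
\max\Big\{\Big|\sum_{n\in I'}w^n_j\chi^n_i\Big|,\ \Big|\xi_j^{l'}-\xi_j^l+\sum_{n\in I'}w_j^n\,\partial_j\Psi_{i_n}(y^n)\Big|\Big\}\le\delta\big(1+W_j(I')\big).
\end{equation}
Both properties pass to subintervals. The constants in Lemmas~\ref{descent} and~\ref{avg} depend on $\cC$, the $\Psi_i$ and $\phi$, but not on the path.

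\begin{lemma}\label{descent}
Let $\eta>0$. For all sufficiently small $\eps>0$, every $\eps$-accurate path on $[m,m')$ has the following properties.
\begin{itemize}
\item[(a)] $\Psi(y^{m'})\le\Psi(y^m)+\eta$.
\item[(b)] If $\|\nabla\Psi(y^n)-\nabla\Psi(y^m)\|>\eta$ for some $m\le n\le m'$, then $\Psi(y^{m'})\le\Psi(y^m)-\eps$.
\end{itemize}
\end{lemma}

To view \eqref{alg} as a path we use the mirror coordinates
\[
h_j(u)=\int_{U/2}^u\frac{dv}{s_j(v)},\qquad \xi^n_j=h_j(x^n_j),\qquad\phi_j=h_j^{-1},
\]
with $\cC=\cB$ and $\Psi_i=\Phi_i$. The function $h_j$ is an increasing bijection from $(0,U)$ to $\bR$, and $h_j(u)=p_j\ln(2u/U)$ for $u\le U/2$. Its inverse has the bounded Lipschitz derivative $s_j\circ\phi_j$. The first assertion of the next lemma is the interiority argument of \cite[Lemma 6]{Guo}.

\begin{lemma}\label{mirror}
Assume (H1). There are $w_0,C>0$, depending only on the problem, such that for $n\ge1$ and $\|w^n\|\le w_0$ the map $P_t$ in \eqref{alg} changes no entry, and
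\[
\big|h_j(x_j^{n+1})-h_j(x_j^n)+w_j^n\,\partial_j\Phi_{i_n}(x^n)\big|\le C(w_j^n)^2\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Put $u=x_j^n$, $e=w_j^n\partial_j\Phi_{i_n}(x^n)$ and $u'=u-es_j(u)$. The gradients are bounded, so $|e|\le p_j/2$ if $w_0$ is small. Then $|u'-u|\le\frac12\min\{u,U-u\}$, so $u'\in(0,U)$. Since $s_j$ is $(1/p_j)$-Lipschitz, every $v$ between $u$ and $u'$ satisfies $|s_j(v)/s_j(u)-1|\le|e|/p_j\le1/2$, and hence $|s_j(u)/s_j(v)-1|\le2|e|/p_j$. Integration gives $|h_j(u')-h_j(u)+e|\le2e^2/p_j$.
\end{proof}

We call the iterates \emph{eventually accurate} if for every $\eps>0$ there is $N$ such that they form an $\eps$-accurate path on every interval in $[N,\infty)$. We first prove convergence under this assumption. Passing from a convergent gradient to the optimality conditions is a device familiar from affine scaling methods; see, e.g., \cite{TBS}.

\begin{prop}\label{prop}
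Assume (H1) and (C1). If the iterates are eventually accurate, then
\begin{equation}\label{concl}
\Phi(x^n)\to\min_{\cB}\Phi,\qquad\dist(x^n,X^*)\to0,\qquad\nabla\Phi(x^n)\text{ converges}.
\end{equation}
\end{prop}

\begin{proof}
Lemma~\ref{descent}(a) gives $\limsup\Phi(x^n)\le\liminf\Phi(x^n)+\eta$ for every $\eta>0$, so $\Phi(x^n)$ converges. Given $\eta$, fix $\eps$ as in that lemma. For all large $m<m'$ we have $\Phi(x^{m'})>\Phi(x^m)-\eps$, so part (b) yields $\|\nabla\Phi(x^{m'})-\nabla\Phi(x^m)\|\le\eta$. Thus $\nabla\Phi(x^n)$ converges to some $\pi\in\bR^q$.

Suppose $\pi_j>0$. Use \eqref{acc} with $\eps\le\min\{1,\pi_j/(4M)\}$, together with $\partial_j\Phi(x^n)\ge\pi_j/2$ for large $n$. For all large $N$ and all $n\ge N$ this gives
\begin{equation}\label{drift}
h_j(x_j^n)\le h_j(x_j^N)+1-\frac{\pi_j}{4M}W_j([N,n)).
\end{equation}
By (C1), $x_j^n\to0$. Symmetrically, $\pi_j<0$ implies $x^n_j\to U$. Every cluster point $x$ therefore has $\nabla\Phi(x)=\pi$ and $\langle\pi,y-x\rangle\ge0$ for all $y\in\cB$. Hence $x\in X^*$, and \eqref{concl} follows by compactness.
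\end{proof}

The accuracy assumption does not follow from (C2) by the usual summation by parts, because other pixels may travel arbitrarily far while the clock of pixel $j$ barely advances. However, Lemma~\ref{descent}(b) bounds the number of appreciable changes of the gradient along an accurate path. An induction on the number of moving pixels turns this into the following statement.

\begin{lemma}\label{avg}
Suppose that the $\Psi_i$ satisfy (H2) on $\cC$. For every $\eps>0$ there is $\delta>0$ such that every $\delta$-balanced path is $\eps$-accurate.
\end{lemma}

For the converse we use $M+1$ instances of model \eqref{pet}, with any fixed $\beta\ge0$. For each subset $l$, let $A_l$ be the identity matrix, $\gamma_l=\one$ and $g_l=(1+u)(1-c_l)\one$. Then $p_j=1$. The parameters are as follows.
\begin{itemize}
\item In problem $\cT_0$, $u=0$ and all $c_l=0$.
\item In problem $\cT_i$, $1\le i\le M$, $u$ is a fixed number in $(0,U/2)\setminus\{t,U-t\}$, $c_i=1-1/M$, and $c_l=-1/M$ for $l\ne i$.
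\end{itemize}
In each case the data are positive, so $\nabla^2\Phi$ is positive definite. Also $\nabla\Phi_l(u\one)=c_l\one$ and $\sum_lc_l=0$. Hence $u\one$ is the unique minimizer.

\begin{lemma}\label{lower}
Run one schedule on these problems, each from any initial image.
\begin{itemize}
\item[(a)] Let $E_N$ be the largest value of $\sup_{n\ge N}\|x^n-u\one\|$ over $\cT_1,\dots,\cT_M$. If $E_N\to0$, then $b_N\le CE_N$ for all large $N$.
\item[(b)] Suppose $w^n\to0$. On $\cT_0$, the convergence $x^n\to0$ implies (C1). Whether or not it holds, $\|x^n\|\ge c\,(1+\sum_{l<n}\|w^l\|)^{-1}$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\cT_i$, the entries of $x^n$ eventually differ from $t$ and $U-t$, so $P_t$ is eventually inactive. The map $x\mapsto S(x)\nabla\Phi_l(x)$ is Lipschitz and equals $uc_l\one$ at the minimizer, and $c_{i_n}=\chi_i^n$. Summing \eqref{alg} over $I\subset[N,\infty)$ gives
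\[
u\Big|\sum_{n\in I}w_j^n\chi_i^n\Big|\le2E_N+CE_NW_j(I).
\]

(b) If $\sum_nw_j^n<\infty$, then $h_j(x^n_j)$ is bounded by Lemma~\ref{mirror}, so $x_j^n\not\to0$. Next, $\|\nabla\Phi_l(x)\|\le C\|x\|$ and $s_j(x_j)\le x_j$. For large $n$ we get $\|x^{n+1}\|\ge\|x^n\|(1-C\|w^n\|\|x^n\|)$, and hence $\|x^{n+1}\|^{-1}\le\|x^n\|^{-1}+2C\|w^n\|$. Summation proves the bound.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
(a) Assume (H1) and (C1). Assume also either (H2) and (C2), or (C2$'$). Then \eqref{concl} holds. In particular, if the minimizer is unique, then $x^n$ converges to it. The schedule may depend on the iterates in any way.

(b) For a schedule prescribed in advance, the following are equivalent.
\begin{enumerate}
\item Conditions (C1) and (C2) hold.
\item Conclusion \eqref{concl} holds for every problem satisfying (H1) and (H2) and every $x^0\in\cB$.
\item On each of $\cT_0,\dots,\cT_M$, the iterates converge to the minimizer from some $x^0\in\cB$.
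\end{enumerate}
\end{thm}

\begin{proof}
(a) By Proposition~\ref{prop} it suffices to show eventual accuracy. Under (C2), $w^n\to0$ by \eqref{wb}. By Lemma~\ref{mirror} and \eqref{imb}, for each $\delta>0$ the iterates are $\delta$-balanced on all sufficiently late intervals. Under (H2), Lemma~\ref{avg} applies.

Now assume (C2$'$), and put $\zeta^n=\nabla\Phi_{i_n}(x^n)-\nabla\Phi(x^n)/M$. For $n$ in $I_k=[kM,(k+1)M)$, uniform continuity of the gradients and $d_k\to0$ give
\[
\zeta^n=\nabla\Phi_{i_n}(x^{kM})-\nabla\Phi(x^{kM})/M+o(1),\qquad w_j^n=w_j^{kM}(1+o(1))
\]
as $k\to\infty$. The leading terms cancel over $I_k$, so $\sum_{n\in I_k}w_j^n\zeta_j^n=o(1)W_j(I_k)$. The at most $2M$ remaining indices of a late interval $I$ contribute $o(1)$. Thus $\sum_{n\in I}w^n_j\zeta^n_j=o(1)(1+W_j(I))$, uniformly for $I\subset[N,\infty)$ as $N\to\infty$. With Lemma~\ref{mirror}, this gives \eqref{acc}.

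(b) Part (a) shows that 1) implies 2), and 2) clearly implies 3). Assume 3). Lemma~\ref{lower}(a) gives (C2), so $w^n\to0$ by \eqref{wb}. Lemma~\ref{lower}(b) then gives (C1).
\end{proof}

The case (C2$'$), whose proof also works for $M=1$, contains \cite[Theorem 7]{Guo}. It needs neither second derivatives nor Lipschitz gradients. The following cyclic schedules satisfy (C1) and (C2) but violate \eqref{old}.
\begin{itemize}
\item Pixel $j$ uses the step-size $(k+1)^{-\theta_j}$ throughout iteration $k$, with different exponents $\theta_j\in(0,1]$.
\item Two groups of pixels take turns. In iteration $k$ one group uses $1/(k+1)$ and the other uses $2^{-k}$. The turns may be arbitrarily long, provided that (C1) holds. Here even $\sum_n\min_jw_j^n$ is finite.
\item $\alpha^{k,i}=(2+(-1)^{k+i})\one$, with $\lambda_k$ decreasing to zero and $\sum_k\lambda_k=\infty$. Here (C2$'$) fails, but $b_{kM}=O(\lambda_k)$ by the alternating series estimate.
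\end{itemize}

If the minimizer is not unique, \eqref{concl} cannot be strengthened to convergence to a single point. Take $q=1$, $M=2$ and $\Phi_1(x)=x=-\Phi_2(x)$. For $k\ge3$ use the cyclic step-sizes $w^{2k}=1/k$ and $w^{2k+1}=1/k+\sin\ln\ln(k+1)-\sin\ln\ln k$. Then (C1) and (C2$'$) hold. By Lemma~\ref{mirror}, $h_1(x^{2k})-\sin\ln\ln k$ converges, so $x^n$ does not.

We next consider the four preconditioners P1, P2, M1 and M2 of \cite{Guo}. They have the form $\alpha^{k,i}=\alpha_{k,i}\nu^{k,i}$, where the positive scalars satisfy $\alpha_{k,i}=\alpha_\infty+O(1/k)$ with $\alpha_\infty>0$ \cite[App.~B]{Guo}. For M1 and M2, $\nu^{k,i}=\one$. For P1 and P2, after finitely many initial steps, one computes from the current image $x$ the vector
\[
\mu=\max\{0.01,\operatorname{grad}(x)/\mean(x)\},
\]
where $\operatorname{grad}$ is the pixelwise magnitude of a finite-difference gradient. Then $\nu^{k,i}$ is $\mean(\mu)/\mu$, clipped to an interval $[\nu_1,\nu_2]\subset(0,\infty)$. In \cite{Guo} this vector is frozen after a fixed number of subiterations, and $\lambda_k=\lambda_0/(ak+1)$.

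\begin{thm}\label{specific}
Assume (H1). Let $\lambda_k=\lambda_0(ak+1)^{-\theta}$ with $\lambda_0,a>0$ and $0<\theta\le1$. For P1, P2, M1 and M2, with or without freezing, $b_n=O(n^{-\theta})$ and \eqref{concl} holds.
\end{thm}

\begin{proof}
The factors lie between two positive constants, so (C1) holds and $\|w^n\|=O(n^{-\theta})$. By Lemma~\ref{mirror} and $s_j(u)\le u/p_j$, each late subiteration multiplies every pixel by $1+O(\lambda_k)$. Hence the normalized image $x/\mean(x)$, whose entries lie in $[0,q]$, changes by $O(\lambda_k)$. The vector $\nu^{k,i}$ is eventually constant or is a Lipschitz function of this normalized image. Thus $d_k=O(\lambda_k+1/k)=O(k^{-\theta})$. Apply \eqref{bd} and Theorem~\ref{main}(a).
\end{proof}

\section{Convergence Rates}

We call a problem \emph{regular} if (H1) and (H2) hold, the $\Phi_i$ are $C^2$, and $\nabla^2\Phi(x^*)$ is positive definite at a minimizer $x^*$. This minimizer is then unique. The RDP model is regular under the conditions in Section~II-A, and so are $\cT_0,\dots,\cT_M$. A regular problem is \emph{strictly complementary} if $\partial_j\Phi(x^*)\ne0$ whenever $x_j^*\in\{0,U\}$. This holds for $\cT_1,\dots,\cT_M$ and fails for $\cT_0$.

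\subsection{Error Bound for General Schedules}

A \emph{round} is an interval $I$ with $W_j(I)\ge1$ for every $j$. Let $r(N,n)$ be the largest number of disjoint rounds in $[N,n)$. The next theorem is proved in Appendix~B, by applying Lemmas~\ref{descent} and~\ref{avg} at successively smaller scales around $x^*$.

\begin{thm}\label{rate}
For a regular problem there are $C,c>0$ with the following property. For every run satisfying (C1) and (C2) there is $N_0$ such that, for all $n\ge N\ge N_0$,
\begin{equation}\label{r1}
\|x^n-x^*\|\le C\Big(b_N+\frac1{1+r(N,n)}\Big).
\end{equation}
If the problem is strictly complementary, then
\begin{equation}\label{r2}
\|x^n-x^*\|\le C\big(b_N+e^{-c\,r(N,n)}\big).
\end{equation}
\end{thm}

\subsection{Optimal Order of Convergence}

Below, the \emph{error} is $\|x^n-x^*\|$, measured at all subiterations. Implied constants may depend on the problem and the run.

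\begin{thm}\label{sharp}
Consider schedules prescribed in advance, and let $\kappa>0$. In (a) and (b), let the schedule be cyclic, with all $\alpha^{k,i}_j$ between two positive constants and $\lambda_k=\lambda_0(ak+1)^{-\theta}$, $0<\theta<1$.
\begin{itemize}
\item[(a)] The error is $O(n^{-\kappa})$ on every strictly complementary regular problem if and only if $b_n=O(n^{-\kappa})$.
\item[(b)] The error is $O(n^{-\kappa})$ on every regular problem if and only if $b_n=O(n^{-\kappa})$ and $\kappa\le1-\theta$.
\item[(c)] No schedule, cyclic or not, has error $o(n^{-1/2})$ on all of $\cT_0,\dots,\cT_M$.
\item[(d)] If $\sum_n\|w^n\|^2<\infty$, and in particular under \eqref{old}, then $\sqrt n\,\|x^n-x^*\|\to\infty$ on $\cT_0$.
\end{itemize}
\end{thm}

\begin{proof}
In (a) and (b), (C1) holds and $r(\lfloor n/2\rfloor,n)\ge cn^{1-\theta}$ for large $n$. Sufficiency follows from Theorem~\ref{rate} with $N=\lfloor n/2\rfloor$. Conversely, Lemma~\ref{lower}(a) forces $b_n=O(n^{-\kappa})$, and Lemma~\ref{lower}(b) shows that the error on $\cT_0$ is at least $cn^{\theta-1}$.

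In (d), the Cauchy--Schwarz inequality applied to tails gives $\sum_{l<n}\|w^l\|=o(\sqrt n)$. The claim follows from Lemma~\ref{lower}(b). In (c), an error $o(n^{-1/2})$ on $\cT_1,\dots,\cT_M$ gives $\|w^n\|=o(n^{-1/2})$, by Lemma~\ref{lower}(a) and \eqref{wb}. Again $\sum_{l<n}\|w^l\|=o(\sqrt n)$, so $\sqrt n\,\|x^n\|\to\infty$ on $\cT_0$.
\end{proof}

Theorem~\ref{rate} and Lemma~\ref{lower}(b) each concern a single run, so they also apply to the image-dependent preconditioners of Theorem~\ref{specific}. For $\theta<1$ their error on a regular problem is $O(n^{-\min\{\theta,1-\theta\}})$, and it is $O(n^{-\theta})$ under strict complementarity. The choice $\theta=1/2$ thus attains the optimal order $n^{-1/2}$.

For the relaxation $\theta=1$ of \cite{Guo}, taking $N=\lfloor\sqrt n\rfloor$ in \eqref{r1} gives the error bound $O(1/\ln n)$. Lemma~\ref{lower}(b) gives the matching lower bound $c/\ln n$ on $\cT_0$.

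\section{Conclusion}

SDP-BSREM converges on all smooth convex PET problems exactly when every pixel has a divergent clock that is asymptotically balanced among the subsets. A preconditioner may therefore keep adapting to the image, and may treat different regions on unrelated time scales. For regular problems the imbalance and the number of rounds bound the error, and relaxation of order $k^{-1/2}$ achieves the best worst-case order. These results are asymptotic. Their constants come from compactness arguments and may be large for images with many pixels, so they do not predict behavior during the first few iterations. We have not carried out numerical experiments.

\appendices

\section{}

This appendix proves Lemmas~\ref{flat}, \ref{chain}, \ref{descent} and~\ref{avg}. We write $D=D_\Psi$.

\begin{proof}[Proof of Lemma~\ref{flat}]
Put $v=\nabla\Psi(x)-\nabla\Psi(y)$. The nonnegative convex function $D(\cdot,y)$ vanishes at $x$ and $y$, and hence on the segment between them. Differentiating along the segment at $x$ gives $\langle v,x-y\rangle=0$. Thus $D(y,x)=\langle v,x-y\rangle-D(x,y)=0$.

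Since $x$ minimizes $D(\cdot,y)$ and $y$ minimizes $D(\cdot,x)$ on $\cC$, every $z\in\cC$ satisfies $\langle v,z-x\rangle\ge0\ge\langle v,z-y\rangle$. The two inner products are equal, so they vanish. As $\cC$ has interior points, $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chain}]
Let $\omega(e)=\max\{\|\nabla\Psi(x)-\nabla\Psi(y)\|:x,y\in\cC,\ D(x,y)\le e\}$. By Lemma~\ref{flat} and compactness, $\omega(e)\to\omega(0)=0$ as $e\downarrow0$. Choosing them in decreasing order, we find numbers $0=c_0<c_1<\dots<c_q=\eta$ with
\[
c_r\le c_{r+1}/2,\qquad\omega(c_r)\le c_{r+1}/(4\ell)\qquad(0\le r<q).
\]
Set $\delta=c_1/(4\ell)$. For $J\subset\{1,\dots,q\}$ define
\[
\Psi^J(x)=\min\{\Psi(y):y\in\cC,\ y_j=x_j\text{ for }j\notin J\},\qquad
V(x)=\max_J\big(\Psi^J(x)+c_{|J|}\big).
\]
Then $\Psi\le V\le\Psi+\eta$. It suffices to show that $V$ does not increase along a $\delta$-chain.

Let $x=z^{n+1}$. Choose $J$ attaining $V(x)$, put $r=|J|$, and choose $y$ attaining $\Psi^J(x)$. Optimality of $y$ gives $\partial_j\Psi(y)(u_j-y_j)\ge0$ for all $j\in J$ and $u\in\cC$. By convexity,
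\begin{equation}\label{sub}
\Psi(u)\ge\Psi^J(x)+\sum_{j\notin J}\partial_j\Psi(y)(u_j-x_j)\qquad(u\in\cC).
\end{equation}
The same optimality conditions give $D(x,y)\le\Psi(x)-\Psi^J(x)$. Comparing $J$ with $\emptyset$ in the definition of $V$ shows that this is at most $c_r$. Hence $\|\nabla\Psi(x)-\nabla\Psi(y)\|\le\omega(c_r)$.

Let $j\notin J$. Comparing $J$ with $J\cup\{j\}$ and using \eqref{sub}, we get
\[
c_{r+1}/2\le c_{r+1}-c_r\le\Psi^J(x)-\Psi^{J\cup\{j\}}(x)\le\ell\,|\partial_j\Psi(y)| .
\]
Therefore $\partial_j\Psi(x)$ has the sign of $\partial_j\Psi(y)$, and $|\partial_j\Psi(x)|\ge c_{r+1}/(4\ell)\ge\delta$. The chain property now gives $\partial_j\Psi(y)(z^n_j-x_j)\ge0$ for every $j\notin J$. Apply \eqref{sub} to a point $u$ attaining $\Psi^J(z^n)$. This yields $\Psi^J(z^n)\ge\Psi^J(x)$, and so $V(z^n)\ge V(z^{n+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{descent}]
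We first approximate an $\eps$-accurate path, $\eps\le1$, by a chain. The construction is a pixelwise form of the noise decomposition in \cite{WCK}. Fix $j$. For $m\le n\le m'$ put $T^n=W_j([m,n))$ and
\[
E^n=\xi_j^n-\xi_j^m+\frac1M\sum_{l\in[m,n)}w_j^l\,\partial_j\Psi(y^l),\qquad
\hat E^n=\min_{m\le l\le m'}\big(E^l+\eps|T^n-T^l|\big).
\]
By \eqref{acc}, $E^n-\eps\le\hat E^n\le E^n$. By construction, $|\hat E^{n+1}-\hat E^n|\le\eps w_j^n$. Hence $\hat\xi_j^n=\xi_j^n-E^n+\hat E^n$ satisfies $|\hat\xi^n_j-\xi^n_j|\le\eps$ and
\[
\hat\xi_j^{n+1}-\hat\xi_j^n=-w_j^n\big(\partial_j\Psi(y^n)/M+e_j^n\big),\qquad|e_j^n|\le\eps .
\]
Let $z^n=\phi(\hat\xi^n)$. Both $\|z^n-y^n\|$ and $\|z^{n+1}-z^n\|$ are at most $C\eps$. By uniform continuity, $\partial_j\Psi(y^n)+Me^n_j$ differs from $\partial_j\Psi(z^{n+1})$ by less than a number $\delta(\eps)$ that tends to $0$ with $\eps$ and does not depend on the path. Since $\phi_j$ is nondecreasing, $(z^n)$ is a $\delta(\eps)$-chain. Part (a) follows from Lemma~\ref{chain} and the uniform continuity of $\Psi$.

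Suppose that (b) fails for some $\eta$ along a sequence of paths with $\eps\to0$. On each of them $\Psi(y^{m'})>\Psi(y^m)-\eps$. Part (a), applied with arbitrarily small tolerances to $[m,n)$ and $[n,m')$, then gives
\[
\max_n|\Psi(z^n)-\Psi(z^m)|\to0 .
\]
Pass to a subsequence along which $z^m\to z$, and put $\pi=\nabla\Psi(z)$. Fix $0<\eta'<\eta$ such that $\eta'<|\pi_j|/2$ whenever $\pi_j\ne0$. For small $\eps$ there is a first index $n'+1$ with $\|\nabla\Psi(z^{n'+1})-\pi\|>\eta'$, and $n'\ge m$. Along a further subsequence $z^{n'}\to z'$. Since the steps tend to zero,
\begin{equation}\label{contr}
\Psi(z')=\Psi(z),\qquad\|\nabla\Psi(z')-\pi\|=\eta' .
\end{equation}

Consider the convex function $\hat\Psi=\Psi-\frac12\langle\pi,\cdot\rangle$. If $\pi_j=0$, then $\partial_j\hat\Psi=\partial_j\Psi$. If $\pi_j\ne0$, then at $z^m,\dots,z^{n'}$ both $\partial_j\Psi$ and $\partial_j\hat\Psi$ have the sign of $\pi_j$, and $|\partial_j\Psi|>|\pi_j|/2\ge\delta(\eps)$ for small $\eps$. So $z^m,\dots,z^{n'}$ is also a $\delta(\eps)$-chain for $\hat\Psi$. Lemma~\ref{chain}, applied to $\hat\Psi$, gives $\hat\Psi(z')\le\hat\Psi(z)$ in the limit. By \eqref{contr} this means $\langle\pi,z'-z\rangle\ge0$, so $D(z',z)=-\langle\pi,z'-z\rangle\le0$. Lemma~\ref{flat} yields $\nabla\Psi(z')=\pi$, contradicting \eqref{contr}.
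\end{proof}

\begin{proof}[Proof of Lemma~\ref{avg}]
Let $G>0$ bound all $\|\nabla\Psi_i\|$ on $\cC$, and put
\[
\zeta^n=\nabla\Psi_{i_n}(y^n)-\nabla\Psi(y^n)/M=\sum_i\chi_i^n\nabla\Psi_i(y^n).
\]
Since $\sum_i|\chi_i^n|\le2$, we have $\|\zeta^n\|\le2G$. A $\delta$-balanced path on $I$ with $\delta\le\eps/2$ is $\eps$-accurate provided that
\begin{equation}\label{goal}
\Big|\sum_{n\in I'}w_j^n\zeta_j^n\Big|\le\frac\eps2\big(1+W_j(I')\big)\quad\text{for all $j$ and all intervals }I'\subset I .
\end{equation}
We prove the following statement by induction on $r$. The case $r=q$ is the lemma.
\begin{quote}
$(\mathrm{A}_r)$ For every $\eps>0$ there are $\tau,\delta>0$ such that a $\delta$-balanced path on $I$ is $\eps$-accurate whenever $W_j(I)>\tau$ for at most $r$ indices $j$.
\end{quote}
If $\tau\le\eps/(4G)$, then \eqref{goal} holds for each $j$ with $W_j(I)\le\tau$. This proves $(\mathrm A_0)$.

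Assume $(\mathrm A_r)$ and fix $\eps$. By (H2) and compactness there is $\eta>0$ such that
\[
\|\nabla\Psi(x)-\nabla\Psi(y)\|\le\eta\quad\Longrightarrow\quad\max_i\|\nabla\Psi_i(x)-\nabla\Psi_i(y)\|\le\eps/8 .
\]
Choose $\eps'$ for this $\eta$ by Lemma~\ref{descent}, and let $K=1+(\max_\cC\Psi-\min_\cC\Psi)/\eps'$. The interval of an $\eps'$-accurate path splits into at most $K$ subintervals, called \emph{blocks}, on each of which $\nabla\Psi(y^n)$ stays within $\eta$ of its first value. Indeed, start a new block whenever this bound would fail. By Lemma~\ref{descent}(b), $\Psi$ drops by at least $\eps'$ from the start of one block to the start of the next.

Let $\tau',\delta'$ be given by $(\mathrm A_r)$ for $\eps'$, and set
\[
\tau=\min\Big\{\tau',1,\frac\eps{4G}\Big\},\qquad
\delta=\min\Big\{\delta',\frac\tau2,\frac\eps2,\frac{\eps\tau}{16MGK}\Big\}.
\]
Take a $\delta$-balanced path on $I$ on which at most $r+1$ clocks advance by more than $\tau$. We must verify \eqref{goal} for an index $j$ with $W_j(I)>\tau$.

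Cut $I'$ greedily into consecutive pieces on which $W_j\le\tau$. Since $w_j^n\le\tau/2$, there are at most $1+2W_j(I')/\tau\le(2/\tau)(1+W_j(I'))$ pieces. On each piece clock $j$ advances by at most $\tau\le\tau'$, so at most $r$ clocks advance by more than $\tau'$. By $(\mathrm A_r)$, the path is $\eps'$-accurate on the piece, which therefore splits into at most $K$ blocks.

On a block $B$ with first index $l$, replacing $y^n$ by $y^l$ in the formula for $\zeta^n$ changes it by at most $\eps/4$. Using \eqref{bal} and $W_j(B)\le1$, we obtain
\[
\Big|\sum_{n\in B}w_j^n\zeta_j^n\Big|\le\frac\eps4W_j(B)+G\sum_i\Big|\sum_{n\in B}w_j^n\chi_i^n\Big|\le\frac\eps4W_j(B)+2MG\delta .
\]
Summing over all blocks bounds the left side of \eqref{goal} by $(\eps/4+4MGK\delta/\tau)(1+W_j(I'))$. By the choice of $\delta$, \eqref{goal} follows. This proves $(\mathrm A_{r+1})$.
\end{proof}

\section{}

This appendix proves Theorem~\ref{rate}. The reflection $x_j\mapsto U-x_j$ preserves the form of \eqref{alg}, so we may assume that no entry of $x^*$ equals $U$. Let $\pi=\nabla\Phi(x^*)$ and $Z=\{j:\pi_j=0\}$. For $j\notin Z$ we have $x^*_j=0$ and $\pi_j>0$. Put $\Gamma^n=\max_{j\notin Z}x^n_j$, with $\Gamma^n=0$ if there is no such $j$.

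Call $j\in Z$ \emph{interior} if $x_j^*>0$, and \emph{degenerate} if $x_j^*=0$. For $n\ge1$ define $v^n\in\bR^Z$ by
\[
v_j^n=\begin{cases}s_j(x_j^*)\big(h_j(x_j^n)-h_j(x_j^*)\big),&j\text{ interior},\\ x_j^n,&j\text{ degenerate}.\end{cases}
\]
Since $h_j^{-1}$ has a bounded Lipschitz derivative,
\begin{equation}\label{xv}
|x_j^n-x_j^*|\le C|v_j^n|,\qquad x_j^n-x_j^*=v_j^n+O(|v_j^n|^2)\qquad(j\in Z).
\end{equation}
Let $H_i$ be the principal submatrix of $\nabla^2\Phi_i(x^*)$ indexed by $Z$. The matrix $H=\sum_iH_i$ is positive definite. Write $|y|_H=(y^\top Hy)^{1/2}$.

\begin{lemma}\label{contract}
Suppose $Z\neq\emptyset$. There are $\rho_0,\sigma,\vartheta\in(0,1)$ and $L\ge1$, depending only on the problem, with the following property. Put $L(\rho)=\lceil L\rceil$ under strict complementarity, and $L(\rho)=\lceil L/\rho\rceil$ otherwise. If $0<\rho\le\rho_0$, $m\ge1$ and
\[
|v^m|_H\le\rho,\qquad b_m+\sup_{n\ge m}\Gamma^n\le\sigma\rho,
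\]
then $|v^n|_H\le\vartheta\rho$ for every $n$ with $r(m,n)\ge L(\rho)$.
\end{lemma}

\begin{proof}
\emph{The rescaled problem.} Let $\cC=[-\Lambda,\Lambda]^Z$ contain the set $\{|y|_H\le3\}$, and let $\Psi_i(y)=\frac12y^\top H_iy$. The sum $\Psi=\frac12|\cdot|_H^2$ is strictly convex, so (H2) holds. Put $y^n=v^n/\rho$, and define
\[
\begin{array}{llll}
\tilde\xi_j^n=\big(h_j(x_j^n)-h_j(x_j^*)\big)/\rho,&\tilde w_j^n=w_j^n,&\tilde\phi_j(\xi)=s_j(x_j^*)\,\xi&(j\text{ interior}),\\[3pt]
\tilde\xi_j^n=p_j\ln(x_j^n/\rho),&\tilde w_j^n=\rho w_j^n,&\tilde\phi_j(\xi)=e^{\xi/p_j}&(j\text{ degenerate}),
\end{array}
\]
where the values of $\tilde\phi_j$ are clipped to $[-\Lambda,\Lambda]$. These maps are nondecreasing, Lipschitz and independent of $\rho$. Also $y^n=\tilde\phi(\tilde\xi^n)$ whenever $|y^n|_H\le3$. Let $\tilde W_j$ denote the clocks of the weights $\tilde w^n$.

\emph{Choice of constants.} If $1/2\le|y|_H\le1$, then $\sum_jy_j\partial_j\Psi(y)\ge1/4$ and all factors in this sum are bounded. Hence there is $\mu>0$ such that each such $y$ has an index $j$ with
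\begin{equation}\label{pick}
|y_j|\ge2\mu,\qquad|\partial_j\Psi(y)|\ge2\mu .
\end{equation}
Choose $0<\eta\le\min\{\mu,1/8\}$ so that $\|Hy\|\le\eta$ implies $\|y\|\le\mu$. For the rescaled problem, choose $\eps\le\min\{1/4,\mu/(2M)\}$ as in Lemma~\ref{descent}, and then $\delta$ as in Lemma~\ref{avg}.

\emph{The rescaled path is accurate.} Take $\sigma\le\min\{1,w_0\}/4$ and $\rho_0\le U/(2\Lambda)$. By \eqref{wb}, $\|w^n\|\le4\sigma\rho$ for $n\ge m$, so Lemma~\ref{mirror} applies and $|y^{n+1}-y^n|_H\le C\sigma$. We may assume $C\sigma\le1$.

Suppose that $|y^n|_H\le3$ for $m\le n\le m'$. Degenerate pixels then stay in $(0,U/2]$, where $\tilde\xi_j^n-h_j(x^n_j)$ is constant. For both kinds of pixels and $n\in[m,m')$, Lemma~\ref{mirror} gives
\[
\tilde\xi_j^{n+1}-\tilde\xi_j^n=-\frac{\tilde w_j^n}{\rho}\big(\partial_j\Phi_{i_n}(x^n)+O(\sigma\rho)\big).
\]
Expand the gradient at $x^*$, using \eqref{xv} and $\Gamma^n\le\sigma\rho$. Since $\pi_j=0$, the constant term is $\partial_j\Phi_{i_n}(x^*)=\sum_i\chi_i^n\partial_j\Phi_i(x^*)$. We obtain
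\begin{equation}\label{res}
\tilde\xi_j^{n+1}-\tilde\xi_j^n+\tilde w_j^n\,\partial_j\Psi_{i_n}(y^n)
=-\frac1\rho\sum_i\tilde w_j^n\chi_i^n\,\partial_j\Phi_i(x^*)+\tilde w_j^n\big(O(\sigma)+o(1)\big),
\end{equation}
where $o(1)$ tends to zero uniformly as $\rho_0\to0$. Because $\rho\le1$, definition \eqref{imb} gives, for every interval $I'\subset[m,\infty)$,
\[
\Big|\sum_{n\in I'}\tilde w_j^n\chi_i^n\Big|\le b_m\big(1+\tilde W_j(I')\big)\le\sigma\rho\big(1+\tilde W_j(I')\big).
\]
Summing \eqref{res} shows that the rescaled path on $[m,m')$ is $\delta$-balanced once $\sigma$ and $\rho_0$ are small enough. It is then $\eps$-accurate.

If $m'$ were the first index after $m$ with $|y^{m'}|_H>2$, then $|y^{m'}|_H\le3$, and Lemma~\ref{descent}(a) would give $2<\Psi(y^{m'})\le1/2+\eta$. This is impossible. Hence the rescaled path is $\eps$-accurate on every interval $[m,n)$.

\emph{Contraction.} Let $r(m,n)\ge L(\rho)$, so that $\tilde W_j([m,n))\ge L$ for all $j\in Z$. We claim that $\Psi(y^n)\le1/2-\eps$. If $|y^m|_H<1/2$, Lemma~\ref{descent}(a) gives $\Psi(y^n)\le1/4$, as required.

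Otherwise choose $j$ satisfying \eqref{pick} at $y^m$. Suppose that $\|\nabla\Psi(y^l)-\nabla\Psi(y^m)\|\le\eta$ for all $m\le l\le n$. Then $\partial_j\Psi(y^l)$ keeps its sign and has modulus at least $\mu$. Also $\mu\le|y_j^l|\le\Lambda$, so $|\tilde\xi_j^l|\le B$ for a constant $B$ that depends only on the problem. By \eqref{acc},
\[
2B\ge\frac\mu M\tilde W_j([m,n))-\eps\big(1+\tilde W_j([m,n))\big)\ge\frac{\mu L}{2M}-1 .
\]
We fix $L$ so large that this is false. Lemma~\ref{descent}(b) then gives $\Psi(y^n)\le\Psi(y^m)-\eps\le1/2-\eps$. The lemma follows with $\vartheta=\sqrt{1-2\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
By Theorem~\ref{main} and its proof, $x^n\to x^*$ and the iterates are eventually accurate. Choose $N_0\ge1$ so that, for all $n\ge N\ge N_0$ and $j\notin Z$, we have $x_j^n\le U/2$ and \eqref{drift} holds. Since $h_j(u)=p_j\ln(2u/U)$ in this range and $W_j([N,n))\ge r(N,n)$,
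\begin{equation}\label{act}
\Gamma^n\le Ce^{-c\,r(N,n)} .
\end{equation}
This proves the theorem if $Z=\emptyset$. Otherwise increase $N_0$ so that $|v^n|_H\le\rho_0$ for $n\ge N_0$.

Fix $n\ge N\ge N_0$ and put $r=r(N,n)$. Choose $m$ between $N$ and $n$ with $r(N,m)\ge\lfloor r/2\rfloor$ and $r(m,n)\ge r/2$. By \eqref{act},
\[
Q:=b_m+\sup_{l\ge m}\Gamma^l\le b_N+Ce^{-cr/2}.
\]
Put $\rho_k=\vartheta^k\rho_0$. Let $k\ge0$ be the first index for which
\[
\sigma\rho_k<Q\qquad\text{or}\qquad L(\rho_0)+\dots+L(\rho_k)>r/2 .
\]
By minimality of $k$, there are times $m=m_0<\dots<m_k\le n$ with $r(m_l,m_{l+1})\ge L(\rho_l)$, and $Q\le\sigma\rho_l$, for all $l<k$. Applying Lemma~\ref{contract} successively at $m_0,\dots,m_{k-1}$ gives $|v^n|_H\le\rho_k$.

In the first alternative, $\rho_k\le Q/\sigma$. In the second, summing the geometric series gives $r/2<C/\rho_k$, and hence $\rho_k\le C/(1+r)$. Under strict complementarity the second alternative reads $r/2<(k+1)\lceil L\rceil$, and hence $\rho_k\le Ce^{-cr}$. Together with \eqref{xv} and \eqref{act}, these bounds prove \eqref{r1} and \eqref{r2}.
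\end{proof}

\begin{thebibliography}{99}

\bibitem{HL} H.~M. Hudson and R.~S. Larkin, ``Accelerated image reconstruction using ordered subsets of projection data,'' \emph{IEEE Trans. Med. Imag.}, vol.~13, pp.~601--609, 1994.

\bibitem{BD} J.~Browne and A.~R. De~Pierro, ``A row-action alternative to the EM algorithm for maximizing likelihood in emission tomography,'' \emph{IEEE Trans. Med. Imag.}, vol.~15, pp.~687--699, 1996.

\bibitem{DY} A.~R. De~Pierro and M.~E.~B. Yamagishi, ``Fast EM-like methods for maximum `a posteriori' estimates in emission tomography,'' \emph{IEEE Trans. Med. Imag.}, vol.~20, pp.~280--288, 2001.

\bibitem{AF} S.~Ahn and J.~A. Fessler, ``Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms,'' \emph{IEEE Trans. Med. Imag.}, vol.~22, pp.~613--626, 2003.

\bibitem{Nuyts} J.~Nuyts, D.~Bequ\'e, P.~Dupont, and L.~Mortelmans, ``A concave prior penalizing relative differences for maximum-a-posteriori reconstruction in emission tomography,'' \emph{IEEE Trans. Nucl. Sci.}, vol.~49, pp.~56--60, 2002.

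\bibitem{Guo} J.~Guo, C.~R. Schmidtlein, A.~Krol, S.~Li, Y.~Lin, S.~Ahn, C.~Stearns, and Y.~Xu, ``A fast convergent ordered-subsets algorithm with subiteration-dependent preconditioners for PET image reconstruction,'' arXiv:2111.07886, 2021.

\bibitem{TK} E.~Tanaka and H.~Kudo, ``Subset-dependent relaxation in block-iterative algorithms for image reconstruction in emission tomography,'' \emph{Phys. Med. Biol.}, vol.~48, pp.~1405--1422, 2003.

\bibitem{HD} E.~S. Helou Neto and A.~R. De~Pierro, ``Convergence results for scaled gradient algorithms in positron emission tomography,'' \emph{Inverse Problems}, vol.~21, pp.~1905--1914, 2005.

\bibitem{SAEM} E.~S. Helou, Y.~Censor, T.-B. Chen, I-L. Chern, A.~R. De~Pierro, M.~Jiang, and H.~H.-S. Lu, ``String-averaging expectation-maximization for maximum likelihood estimation in emission tomography,'' arXiv:1402.2455, 2014.

\bibitem{NB} A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, pp.~109--138, 2001.

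\bibitem{QMZ} J.~Qiu, L.~Mei, and J.~Zhang, ``Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning,'' arXiv:2603.16042, 2026.

\bibitem{Lin} Y.~Lin, Y.~He, C.~R. Schmidtlein, and D.~Han, ``An accelerated preconditioned proximal gradient algorithm with a generalized Nesterov momentum for PET image reconstruction,'' arXiv:2409.13344, 2024.

\bibitem{EKS} M.~J. Ehrhardt, Z.~Kereta, and G.~Schramm, ``Fast PET reconstruction with variance reduction and prior-aware preconditioning,'' arXiv:2506.04976, 2025.

\bibitem{KC} H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. New York: Springer, 1978.

\bibitem{WCK} I.-J. Wang, E.~K.~P. Chong, and S.~R. Kulkarni, ``Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms,'' \emph{Adv. Appl. Probab.}, vol.~28, pp.~784--801, 1996.

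\bibitem{CWK} E.~K.~P. Chong, I.-J. Wang, and S.~R. Kulkarni, ``Noise conditions for prespecified convergence rates of stochastic approximation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~810--814, 1999.

\bibitem{Borkar} V.~S. Borkar, ``Asynchronous stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~840--851, 1998.

\bibitem{PL} S.~Perkins and D.~S. Leslie, ``Asynchronous stochastic approximation with differential inclusions,'' \emph{Stochastic Systems}, vol.~2, pp.~409--446, 2012.

\bibitem{YWS} H.~Yu, Y.~Wan, and R.~S. Sutton, ``Asynchronous stochastic approximation with applications to average-reward reinforcement learning,'' arXiv:2409.03915.

\bibitem{Tsi} J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Mach. Learn.}, vol.~16, pp.~185--202, 1994.

\bibitem{Sch} S.~Schechter, ``Iteration methods for nonlinear problems,'' \emph{Trans. Amer. Math. Soc.}, vol.~104, pp.~179--189, 1962.

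\bibitem{Man} O.~L. Mangasarian, ``A simple characterization of solution sets of convex programs,'' \emph{Oper. Res. Lett.}, vol.~7, pp.~21--26, 1988.

\bibitem{Mes} R.~Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol.~154, pp.~307--310, 1996.

\bibitem{TBS} P.~Tseng, I.~M. Bomze, and W.~Schachinger, ``A first-order interior-point method for linearly constrained smooth optimization,'' \emph{Math. Program.}, vol.~127, pp.~399--424, 2011.

\end{thebibliography}

\end{document}
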